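\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathbf{d}}

\title{The Defect of Two-Input Chained Systems with a Generic Non-Triangular Drift: An Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silveira, Pereira da Silva and Rouchon characterized a flat triangular form for two-input systems with $n$ states: the control vector fields must be chained, and the drift must meet $n-3$ compatibility conditions. This paper determines the cost of relaxing the latter. If a set $S$ of these conditions is dropped, the defect is at most $|S|$ around generic points. It is exactly $|S|$ for a residual set of the smooth drifts that meet the remaining conditions. More generally, the generic defect is computed for every staircase pattern of dependence of the drift on the chained coordinates. The lower bound covers parametrizations of every order, with any number of arbitrary functions, invertible or not. Explicit real-analytic, non-polynomial systems attain it.
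\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{cs}
\dot x=f(x)+g_1(x)u_1+g_2(x)u_2
\end{equation}
be a smooth control system with $n\ge4$ states, and put $N=n-2$. Suppose that $g_1,g_2$ satisfy Murray's conditions for the chained form \cite{Mur}. A local change of coordinates and a regular static feedback then give
\begin{equation}\label{ch}
\begin{split}
\dot z_i&=\phi_i(z)+z_{i+1}v_1,\qquad 1\le i\le N,\\
\dot z_{N+1}&=v_2,\\
\dot z_n&=v_1 .
\end{split}
\end{equation}
Silveira, Pereira da Silva and Rouchon \cite{SPR} found $n-3$ conditions on $f$ that hold exactly when every $\phi_i$ depends only on $z_1,\dots,z_{i+1},z_n$ (Theorem~\ref{spr} in Section~\ref{known}). In this triangular case $(z_1,z_n)$ is a flat output at generic points.

The question treated here is how far these conditions can be relaxed. The loss is measured by the \emph{defect} of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}. This is the least number of first-order differential equations that remain to be integrated once an output has been prescribed, where the output may involve any number of derivatives of the input. Flat systems have defect zero.

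A \emph{pattern} is a nondecreasing map $r:\{1,\dots,N\}\to\{2,\dots,N+1\}$ with $r(i)\ge i+1$. The drift $\phi$ \emph{has pattern $r$} if
\[
\phi_i=\phi_i(z_1,\dots,z_{r(i)},z_n),\qquad 1\le i\le N .
\]
This property is feedback invariant (Remark~\ref{inv}). Let $\ell$ be the number of steps in which the sequence $1,r(1),r(r(1)),\dots$ reaches $N+1$, and put
\begin{equation}\label{formula}
\delta_r=n-2-\ell .
\end{equation}
The main result, Theorem~\ref{main}, states that the defect is at most $\delta_r$ for every drift with pattern $r$, and equal to $\delta_r$ for generic ones. Genericity is an explicit condition (Definition~\ref{gen}) that holds on a residual set. In particular, each omitted condition of \cite{SPR} generically costs exactly one unit of defect (Corollary~\ref{cor}). If each $\phi_i$ is allowed only one more variable than in the triangular form, the generic defect is already $\lfloor (n-2)/2\rfloor$.

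Some genericity is needed. Li, Nicolau and Respondek \cite{LNR} exhibited flat systems \eqref{ch} with non-triangular drift, and wider flat triangular forms have since been found \cite{GKS2,Hartl}. The difficulty in proving a lower bound is that the order of the output is unrestricted. The results of \cite{Mar} on partial linearization concern static feedback, and the obstructions in \cite{Pom,GKS1} concern outputs that depend on $(x,u)$ only. The ruled manifold criterion \cite{Rou,Slu} applies to all orders, but every system \eqref{ch} passes it, even after $z_{N+1}$ is taken as an input. The closest work is that of Avanessoff and Pomet \cite{AP}. For $n=4$ they reduced the existence of a parametrization without integration to a sequence of systems of partial differential equations, and excluded the low orders. None of these results gives a lower bound on the defect of \eqref{ch}.

The proof starts from the method of Hilbert \cite{Hil} and Cartan \cite{Car}, also used in \cite{MR,Rou,AP}. The derivatives of one arbitrary function are released in decreasing order, and the resulting motions of the state are followed. Motions tangent to the Cauchy characteristics are controlled by a Wronskian. A transverse motion leads to equations which, for $n=4$, are essentially equations (20) of \cite{AP}. Their unknown has an unbounded number of variables, so a count of Taylor coefficients does not exclude them. The new step, Lemma~\ref{unique}, linearizes these equations with respect to the drift and compares principal symbols only on covectors pulled back from the state space.

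Section~\ref{prelim} contains the definitions and an algebraic tool. Section~\ref{known} recalls the results of \cite{Mur,SPR}. Section~\ref{mainsec} proves the main result and its corollary, and ends with two examples.

\section{Mathematical Preliminaries}\label{prelim}

System \eqref{ch} is considered on an open box $U\subset\R^n$. Write $\partial_i=\partial/\partial z_i$ and identify tangent vectors with elements of $\R^n$. The control vector fields of \eqref{ch} are again denoted by
\[
g_1=\partial_n+\sum_{i=1}^N z_{i+1}\partial_i,\qquad g_2=\partial_{N+1}.
\]
For $1\le j\le N+1$ let
\[
H_j=\spn\{\partial_j,\dots,\partial_{N+1}\},\qquad E_j=H_j+\spn\{g_1\},
\]
and let $H_{N+2}=0$. Thus $E_1=\R^n$ and $E_{N+1}=\Delta:=\spn\{g_1,g_2\}$. Codimensions are taken in $\R^n$ unless another space is named.

Let $\mathcal O$ be a nonempty open set, for the product topology, in the space with coordinates $\zeta_1,\dots,\zeta_\delta$ and $y_b^{(\nu)}$, where $1\le b\le p$ and $\nu\ge0$. A smooth function on $\mathcal O$ means a smooth function of finitely many coordinates. Given such functions $h_1,\dots,h_\delta$, put
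\[
D=\sum_i h_i\frac{\partial}{\partial\zeta_i}+\sum_{b,\nu}y_b^{(\nu+1)}\frac{\partial}{\partial y_b^{(\nu)}} .
\]
This is the time derivative when the $y_b$ are arbitrary and $\dot\zeta=h$.

\begin{definition}\label{par}
A \emph{parametrization of \eqref{cs} with $\delta$ integrations} consists of such $\mathcal O$, $D$ and smooth maps $x,u$ on $\mathcal O$ with the following properties:
\begin{enumerate}
\item[1)] $Dx=f(x)+g_1(x)u_1+g_2(x)u_2$;
\item[2)] for every $\nu$, the map $(x,u,Du,\dots,D^\nu u)$ is a submersion on a dense subset of $\mathcal O$.
\end{enumerate}
It is \emph{invertible} if $\zeta$ and $y$ are smooth functions of $x,u,\dots,D^\nu u$ for some $\nu$. The \emph{defect} is the least $\delta$ for which an invertible parametrization exists.
\end{definition}

This is the smooth local counterpart of the algebraic definition in \cite{FLMR}. For $\delta=0$ one obtains Monge parametrizations and, in the invertible case, flatness. These notions are preserved by changes of coordinates and regular static feedback. A parametrization remains one when $\mathcal O$ is \emph{shrunk}, that is, replaced by a nonempty open subset.

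Fix a pattern $r$. For $2\le j\le N+1$, let $j^-$ be the least $i$ with $r(i)\ge j$. Then $1\le j^-\le j-1$. Let $w_j$ be the Wronskian, with respect to $z_j$, of the functions
\begin{equation}\label{wr}
1,\quad z_j,\quad \phi_{j-1},\quad\text{and}\quad \phi_i,\ z_j\phi_i\quad(j^-\le i\le j-2).
\end{equation}
Call the derivatives $\partial_n^a\partial_1^b\phi_i$, with $a,b\ge0$, \emph{basic}. Let $\mathcal R$ be the $\Q$-algebra generated by $z_1,\dots,z_n$ and all the other partial derivatives of the $\phi_i$.

\begin{definition}\label{gen}
A drift $\phi$ with pattern $r$ is \emph{generic} if:
\begin{enumerate}
\item[(G1)] no $w_j$ vanishes on a nonempty open set;
\item[(G2)] whenever a polynomial in the basic derivatives, with coefficients in $\mathcal R$, vanishes on an open set, all its coefficients vanish there.
\end{enumerate}
\end{definition}

\begin{proposition}\label{baire}
Generic drifts form a residual subset of the Fr\'echet space of smooth drifts with pattern $r$. Moreover, if $\phi$ satisfies (G1), then $\phi+\psi(z_1,z_n)$ is generic for a residual set of smooth maps $\psi$.
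\end{proposition}

\begin{proof}
Fix a rational open box in $U$ and a nonzero polynomial over $\Q$ in $z$ and the derivatives allowed by $r$. The drifts for which this polynomial vanishes on the box form a closed set. It has empty interior, because adding small polynomials varies any finite jet at a point freely. There are countably many such sets, and a drift outside all of them satisfies (G2). It also satisfies (G1): each $w_j$ is a nonzero polynomial in $z$ and the allowed derivatives, as the substitution $\phi_i=z_j^{2i}$ in \eqref{wr} shows.

Adding $\psi(z_1,z_n)$ changes neither the $w_j$ nor the countable algebra $\mathcal R$, and it varies the basic derivatives at a point freely. The second assertion follows by the same argument, applied to each polynomial over $\mathcal R$ and each rational box on which some coefficient is not identically zero.
\end{proof}

Now let $K$ be a field of characteristic zero with finitely many commuting derivations, and let $\mathcal D$ be the ring of formal linear differential operators in them over $K$. Fix $a_0,a_1\in K$. For $R\in\mathcal D\setminus\{0\}$, define $\sigma(R)\in K[\eta_0,\eta_1]$ by taking the part of highest order of $R$ and replacing each derivation $\partial$ with $\eta_0\,\partial a_0+\eta_1\,\partial a_1$. Then $\sigma(RR')=\sigma(R)\sigma(R')$, so the set
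\[
\mathcal S=\{R\ne0\mid\sigma(R)\ne0\}
\]
is closed under products. The next fact is standard in algebraic microlocalization (see \cite{Ess}). A proof is included for completeness.

\begin{proposition}\label{ore}
For $R\in\mathcal S$ and $W\in\mathcal D$, there is $A\in\mathcal S$ with $AW\in\mathcal DR$. In any left $\mathcal D$-module, the elements annihilated by some member of $\mathcal S$ form a submodule.
\end{proposition}

\begin{proof}
Assume $W\neq0$ and let $\mathcal I=\mathcal DW+\mathcal DR$. By Hilbert's basis theorem, there are finitely many $J_i\in\mathcal I$ whose principal symbols generate those of all elements of $\mathcal I$. By induction on the order, every $J\in\mathcal I$ equals $\sum A_iJ_i$ with $\ord A_i\le\ord J$. Hence there is a constant $e$ such that every $J\in\mathcal I$ lies in $BW+\mathcal DR$ for some $B$ with $\ord B\le\ord J+e$.

Apply this to $J=\ad_R^\nu W$. This operator lies in $R^\nu W+\mathcal DR$ and has order at most $\ord W+\nu(\ord R-1)$. For $\nu>e+\ord W$ we obtain $\ord B<\ord R^\nu$. Thus $A=R^\nu-B$ belongs to $\mathcal S$, and $AW\in\mathcal DR$.

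Finally, let $R\omega=R'\omega'=0$ with $R,R'\in\mathcal S$. If $AW\in\mathcal DR$, then $A$ annihilates $W\omega$. If $AR'\in\mathcal DR$, then $AR'$ annihilates $\omega+\omega'$.
\end{proof}

\section{Known Results for Chained Systems}\label{known}

For system \eqref{cs}, let $F_0=G_0=\spn\{g_1,g_2\}$, $F_{k+1}=F_k+[F_k,F_0]$ and $G_{k+1}=G_k+[G_k,G_k]$. Let $\Lambda^k=G_k^\perp$. Let $C^k$ be the retracting space of $\Lambda^k$, that is, the annihilator of its Cauchy characteristic space.

\begin{theorem}[\cite{Mur}]\label{mur}
The system $\dot x=g_1u_1+g_2u_2$ is static feedback equivalent near $x_0$ to \eqref{ch} with $\phi=0$ if and only if, near $x_0$,
\begin{equation}\label{c1}
\dim F_k=\dim G_k=k+2,\qquad 0\le k\le n-2 .
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{SPR}}]\label{spr}
System \eqref{cs} is static feedback equivalent near $x_0$ to \eqref{ch} with the pattern $r(i)=i+1$ if and only if, near $x_0$, it satisfies \eqref{c1} and the conditions
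\begin{equation}\tag{$T_k$}
L_f\Lambda^k\subset C^k
\end{equation}
for $1\le k\le n-3$.
\end{theorem}

\begin{remark}\label{inv}
The computations of \cite{SPR} describe the other patterns as well. In chained coordinates, with $\theta_i=dz_i-z_{i+1}dz_n$ and $1\le i\le N-1$, they give
\[
\Lambda^{N-i}=\spn\{\theta_1,\dots,\theta_i\},\qquad
C^{N-i}=\spn\{dz_1,\dots,dz_{i+1},dz_n\}.
\]
Also $\phi_i=\langle\theta_i,f\rangle$, and $L_f\theta_i\equiv d\phi_i$ modulo $dz_{i+1},dz_n$. Let $C^0$ be the whole cotangent space. Then $\phi$ has pattern $r$ exactly when
\[
L_f\Lambda^{N-i}\subset C^{N+1-r(i)},\qquad 1\le i\le N-1 .
\]
The single condition $(T_{N-i})$ says that $\phi_1,\dots,\phi_i$ depend only on $z_1,\dots,z_{i+1},z_n$.
\end{remark}

\section{Main Result}\label{mainsec}

Six lemmas precede Theorem~\ref{main}. The first gives the upper bound by the usual relative degree argument. Let $\mathcal J$ be the space with coordinates $z,v,\dot v,\dots$.

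\begin{lemma}\label{upper}
Let $\phi$ have pattern $r$. Around every point of an open dense subset of $\mathcal J$, the time derivatives of $y=(z_1,z_n)$ of all orders $\nu\geq0$, together with at most $\delta_r$ of the functions $z_i$, form a system of coordinates.
\end{lemma}

\begin{proof}
As coordinates on $\mathcal J$, use $z_1,\dots,z_N$ and the time derivatives of $z_{N+1}$ and $z_n$. By induction, for $\nu\le\ell$ the function $z_1^{(\nu)}$ depends only on $z_1,\dots,z_{r^\nu(1)}$ and the derivatives of $z_n$. Hence $\partial_{N+1}z_1^{(\nu)}=0$ for $\nu<\ell$.

On the other hand, $z_1^{(N)}$ is a polynomial in $v,\dot v,\dots$ in which $v_1^N$ has coefficient $L_{g_1}^Nz_1=z_{N+1}$. So $\partial_{N+1}z_1^{(N)}$ vanishes on no open set. Every nonempty open set therefore contains a box on which, for some $\rho$ with $\ell\le\rho\le N$,
\[
\partial_{N+1}z_1^{(\nu)}=0\quad(\nu<\rho),\qquad \partial_{N+1}z_1^{(\rho)}\ne0 .
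\]

Suppose that on an open part of this box some $dz_1^{(\nu)}$, with $\nu<\rho$, is a smooth combination of the $dz_1^{(i)}$, $i<\nu$, and the $dz_n^{(i)}$. Differentiating $\rho-\nu$ times and evaluating on $\partial_{N+1}$ gives $\partial_{N+1}z_1^{(\rho)}=0$, which is false. So $(z_1,\dots,z_1^{(\rho-1)})$ has rank $\rho$ with respect to $(z_1,\dots,z_N)$ on a dense open subset of the box. Complete it by $N-\rho\le\delta_r$ of these variables. Finally, $z_1^{(\rho+i)}$ can replace $z_{N+1}^{(i)}$ as a coordinate, successively for $i=0,1,\dots$.
\end{proof}

By Definition~\ref{par} and Lemma~\ref{upper}, the state map $z:\mathcal O\to U$ of any parametrization of \eqref{ch} has the following properties.
\begin{enumerate}
\item[(P1)] $Dz_i=\phi_i(z)+z_{i+1}Dz_n$ for $1\le i\le N$.
\item[(P2)] The map $z$ and, for each $\nu$, the map $(D^iz_1,D^iz_n)_{0\le i\le\nu}$ are submersions on dense open sets.
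\end{enumerate}
Only these two properties are used in the remaining lemmas.

Choose one of the arbitrary functions, $y_b$. For $k\in\mathbb Z$, let $V_k$ be the module of finite smooth combinations of the $\partial/\partial\zeta_i$ and the $\partial/\partial y_b^{(\nu)}$ with $\nu\ge\max(k,0)$. At each point of $\mathcal O$, put
\[
P_k=\{\xi z\mid \xi\in V_k\}\subset\R^n .
\]
Each $V_k$ is involutive, and
\begin{equation}\label{chain}
[V_k,D]\subset V_{k-1},\qquad P_k\subset P_{k-1},\qquad \codim P_k\le\codim P_{k-1}+1 .
\end{equation}
There are only finitely many distinct $P_k$. Shrink $\mathcal O$ so that, for every $b$, they have constant dimension, as do the finitely many sums and intersections with the $H_j$ and $E_j$ used below. A smooth section of $P_k$ is then locally of the form $\xi z$ with $\xi\in V_k$.

\begin{lemma}\label{start}
\begin{enumerate}
\item[1)] If $P_k+H_{j+1}\supset E_j$, where $1\le j\le N+1$, then $P_k+H_{j+1}=\R^n$.
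\item[2)] If $\delta<n$, there are $b$ and $k$ with $\dim P_k\le\delta+1$ and $P_k\cap\Delta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By hypothesis, there are two fields in $V_k$ that the map $(z_1,\dots,z_j,z_n)$ relates to $\partial_j$ and $\partial_n+\sum_{i<j}z_{i+1}\partial_i$. The latter fields and their iterated brackets span $\R^{j+1}$. The assertion follows because $V_k$ is involutive.

2) For large $k$, the space $P_k$ is the span $P_\infty$ of the vectors $\partial z/\partial\zeta_i$. Since $\delta<n$, (P2) shows that $P_0\ne P_\infty$ for some $b$. Take the largest $k$ with $P_k\ne P_\infty$. Then $\dim P_k\le\delta+1$, and locally there is a field
\[
\xi=\partial/\partial y_b^{(k+1)}+\textstyle\sum_i\gamma_i\,\partial/\partial\zeta_i
\]
with $\xi z=0$. By (P1), the vector $[\xi,D]z=\xi Dz$ lies in $\Delta$. Since $[\xi,D]\equiv\partial/\partial y_b^{(k)}$ modulo the $\partial/\partial\zeta_i$, this vector also lies in $P_k\setminus P_\infty$.
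\end{proof}

From here until Theorem~\ref{main}, the drift is generic with pattern $r$.

\begin{lemma}\label{step}
Suppose that $P_k\supset H_j$, where $2\le j\le N+1$. Then one of the following holds:
\begin{enumerate}
\item[(a)] $\codim P_{k-1}\le1$;
\item[(b)] $P_{k-1}\supset H_{j^-}$;
\item[(c)] $P_{k-1}\supset H_{j^-+1}$, and $g_1+\mu\partial_{j^-}\in P_{k-1}$ for a smooth function $\mu$ on $\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $P_{k-1}\cap E_{j^-}$ has codimension at most one in $E_{j^-}$. Take $\xi\in V_k$ with $\xi z=\partial_j$. For $\nu\ge1$ we have $\ad_\xi^\nu D\in V_{k-1}$. Since $\xi z$ is constant,
\[
\xi^\nu Dz=(\ad_\xi^\nu D)z\in P_{k-1}.
\]
Put $v_1=Dz_n$ and $e=\partial_n+\sum_{i\le j-2}z_{i+1}\partial_i$. Modulo $H_j$,
\[
Dz\equiv v_1e+\sum_{i\le j-2}\phi_i\partial_i+(\phi_{j-1}+z_jv_1)\partial_{j-1}.
\]
Parametrize an integral curve of $\xi$ by $z_j$. Along it, $e$ and the $\phi_i$ with $i<j^-$ are constant. Hence $\xi^\nu Dz\in E_{j^-}$. In the basis $e,\partial_{j^-},\dots,\partial_{j-1}$ of $E_{j^-}/H_j$, its components are the $\nu$-th derivatives along the curve of
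\[
v_1,\qquad \phi_i\quad(j^-\le i\le j-2),\qquad \phi_{j-1}+z_jv_1 .
\]

If the codimension were at least two, then at each point two independent linear combinations of these functions would have constant Taylor series. Let $T$ be the span of the Taylor series of $1$ and of the $\phi_i$, $j^-\le i\le j-2$. If the $2\times2$ matrix of coefficients of $v_1$ and $\phi_{j-1}+z_jv_1$ is singular, these generators of $T$ are dependent. If it is invertible, then $v_1$ and $\phi_{j-1}+z_jv_1$ lie in $T$, so $\phi_{j-1}\in T+z_jT$. In both cases $w_j$ vanishes at the point. This contradicts (G1), because $z(\mathcal O)$ has interior points.

Suppose now that $P_{k-1}\not\supset H_{j^-+1}$. Then $P_{k-1}\cap H_{j^-+1}$ is a hyperplane of $H_{j^-+1}$, and $P_{k-1}+H_{j^-+1}\supset E_{j^-}$. Lemma~\ref{start} gives (a). Otherwise, $P_{k-1}/H_{j^-+1}$ meets the plane $E_{j^-}/H_{j^-+1}$ nontrivially, which gives (b) or (c).
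\end{proof}

Case (c) is the difficult one, and the next lemma is the tool for it. Let $I$ be an open interval and $\mathcal C\subset\R^m$ an open set, with $m$ arbitrary. Let $Z(s,c)$ be smooth on $I\times\mathcal C$, and write $Z_i=\partial_s^{i-1}Z$. Assume that
\[
\bar z=(Z_1,\dots,Z_{N+1},s)
\]
is a submersion into $U$. A list $Y_0,\dots,Y_{N-1}$ of vector fields on $\mathcal C$ is called \emph{admissible} if the matrix $(Y_jZ_i)_{1\le i,j\le N-1}$ is everywhere invertible and there are smooth functions $\tau_j(s,c)$ such that
\begin{equation}\label{adm}
XZ_i=\phi_i(\bar z)\quad(1\le i\le N),\qquad\text{where } X=Y_0+\sum_{j=1}^{N-1}\tau_jY_j .
\end{equation}
The \emph{multipliers} $\lambda_i(s,c)$ of the list are determined by
\begin{equation}\label{mult}
\lambda_N=1,\qquad \sum_{i=1}^N\lambda_i\,Y_jZ_i=0\quad(1\le j\le N-1).
\end{equation}

\begin{lemma}\label{unique}
Any two admissible lists for the same $Z$ have the same multipliers.
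\end{lemma}

\begin{proof}
Primes will mark the objects attached to the second list.

\emph{(A differential field)} Put $\phi_{i,\alpha}=(\partial^\alpha\phi_i)\circ\bar z$. Consider the $\Q$-algebra generated by $s$, $Z$, the $\phi_{i,\alpha}$, the components of the $Y_j,Y_j'$, the functions $\tau_j,\tau_j',\lambda_i,\lambda_i'$, and all their partial derivatives. It is countable. By Baire's theorem, there is a dense set of points $o\in I\times\mathcal C$ that lie on the boundary of the zero set of none of its elements. It suffices to prove $\lambda_i=\lambda_i'$ at such a point.

Each element of the algebra either vanishes near $o$ or is nonzero at $o$. The germs at $o$ therefore form an integral domain. Let $K$ be its field of fractions, with the derivations $\partial_s,\partial_{c_1},\dots,\partial_{c_m}$. Define $\mathcal D$, $\sigma$ and $\mathcal S$ as in Section~\ref{prelim}, with $a_0=s$ and $a_1=Z$.

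Let $K_0$ be the subfield generated by the pullback of $\mathcal R$. Since $\bar z$ is an open map, (G2) shows that the basic $\phi_{i,\alpha}$ are algebraically independent over $K_0$. In particular, $\phi_1(\bar z)\ne0$ in $K$.

\emph{(Variations of the drift)} Let $\dd:K\to\Omega_{K/\Q}$ be the K\"ahler differential. The space $\Omega_{K/\Q}$ is a left $\mathcal D$-module in which $\partial\,\dd a=\dd\,\partial a$ for each of the derivations $\partial$ \cite{Joh}. With $e_h$ the unit multi-indices, put
\[
\varepsilon_{i,\alpha}=\dd\phi_{i,\alpha}-\sum_{h=1}^n\phi_{i,\alpha+e_h}\,\dd\bar z_h,\qquad \varepsilon_i=\varepsilon_{i,0}.
\]
The chain rule gives
\begin{equation}\label{eps}
\partial\varepsilon_{i,\alpha}=\sum_{h=1}^n(\partial\bar z_h)\,\varepsilon_{i,\alpha+e_h}.
\end{equation}

In characteristic zero, the algebraic independence above makes the basic $\dd\phi_{i,\alpha}$ linearly independent modulo $K\,\dd K_0$. Hence, for each $i$, there is a $K$-linear map $\chi_i:\Omega_{K/\Q}\to K[\eta_0,\eta_1]$ that kills $\dd K_0$ and all $\dd\phi_{h,\alpha}$ with $h\ne i$, and sends $\dd\phi_{i,\,ae_n+be_1}$ to $\eta_0^a\eta_1^b$. By \eqref{eps} and induction on the order, every nonzero $B\in\mathcal D$ satisfies
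\begin{equation}\label{lead}
\chi_i\Big(B\sum_h\lambda_h\varepsilon_h\Big)=\lambda_i\,\sigma(B)+\text{terms of degree less than }\ord B .
\end{equation}
The same holds for the $\lambda_h'$.

\emph{(Linearization)} Let $\mathcal T$ be the submodule of elements annihilated by some member of $\mathcal S$ (Proposition~\ref{ore}). Since $\sigma(\partial_s)=\eta_0+Z_2\eta_1\neq0$, it contains $\dd s$ and the differentials of the components of the $Y_j$ and $Y_j'$. Applying $\dd$ to \eqref{adm} gives, modulo $\mathcal T$,
\[
X\partial_s^{i-1}\dd Z+\sum_j(Y_jZ_i)\,\dd\tau_j\equiv
\varepsilon_i+\sum_{h=1}^{N+1}\phi_{i,e_h}\,\partial_s^{h-1}\dd Z .
\]
Multiply by $\lambda_i$ and sum over $i$. The terms in $\dd\tau_j$ cancel by \eqref{mult}, and what remains is
\[
R\,\dd Z\equiv\sum_i\lambda_i\varepsilon_i,\qquad
R=(X-\kappa\partial_s)\partial_s^{N-1}+\text{terms of order less than }N,
\]
where $\kappa=\sum_i\lambda_i\phi_{i,e_{N+1}}$. Since $Xs=0$ and $XZ=\phi_1(\bar z)\ne0$,
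\[
\sigma(R)=\big(\phi_1(\bar z)\eta_1-\kappa(\eta_0+Z_2\eta_1)\big)(\eta_0+Z_2\eta_1)^{N-1}\ne0 .
\]
Thus $R\in\mathcal S$. Likewise, $R'\dd Z\equiv\sum_i\lambda_i'\varepsilon_i$ with $R'\in\mathcal S$.

\emph{(Elimination)} By Proposition~\ref{ore}, $A'R'=AR$ for some $A'\in\mathcal S$ and $A\in\mathcal D$. Since $\sigma$ is multiplicative, $A\in\mathcal S$. Hence $A\sum\lambda_i\varepsilon_i-A'\sum\lambda_i'\varepsilon_i$ lies in $\mathcal T$. Applying a member of $\mathcal S$ that annihilates it, we obtain
\[
B\sum_i\lambda_i\varepsilon_i=B'\sum_i\lambda_i'\varepsilon_i,\qquad B,B'\in\mathcal S .
\]
Now use \eqref{lead}. For $i=N$ it shows that $B$ and $B'$ have the same order and that $\sigma(B)=\sigma(B')$. For the other $i$ it then gives $\lambda_i=\lambda_i'$.
\end{proof}

\begin{lemma}\label{trans}
If $g=g_1+\mu g_2\in P_k$ for a smooth function $\mu$ on $\mathcal O$, then $\codim P_{k-1}\le1$.
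\end{lemma}

\begin{proof}
Suppose instead that $\dim P_{k-1}=d+1\le N$. By Lemma~\ref{start}, $P_{k-1}\cap\Delta$ is the line spanned by $g$. The set $\mathcal O$ will be shrunk several times.

\emph{(A family of curves)} Among the coordinates on which $z$ depends, let $\pi$ list those annihilated by $V_{k-1}$. Both $\pi$ and $D\pi$ are annihilated by $V_k$. The map $(z,\pi)$ has constant rank, so locally it is a submersion onto a submanifold $\mathcal N$. The map $\pi$ is a submersion on $\mathcal N$, and its level sets have tangent spaces $P_{k-1}$.

The intersections of these tangent spaces with $\Delta$ determine $g$. So $g$ is a vector field on $\mathcal N$, with $g\pi=0$ and $gz_n=1$. Choose coordinates $(s,a,\pi)$ on $\mathcal N$ with $s=z_n$, $a\in\R^d$ and $g=\partial_s$. Then $z_i=\partial_s^{i-1}z_1$ for $i\le N+1$.

Let $m$ be the largest integer such that $s,z_1,\dots,\partial_s^{m-1}z_1$ have independent differentials somewhere on $\mathcal N$. By (P2), $m\ge N+1$. Near such a point $z_1$ satisfies an equation
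\[
\partial_s^mz_1=F(s,z_1,\dots,\partial_s^{m-1}z_1).
\]
Let $Z(s,c)$ be its solution with initial data $c\in\R^m$ at a fixed value of $s$. Then $z=\bar z(s,c)$, where $c=c(a,\pi)$ is a submersion. The vectors $\partial c/\partial a_j$ are independent, because $(z,\pi)$ embeds $\mathcal N$. The matrix $(\partial Z_i/\partial c_j)_{i,j\le m}$ is invertible. Hence $\bar z$ is a submersion and, viewing vectors as derivations in $c$,
\begin{equation}\label{fin}
YZ(\cdot,c)\text{ has a nonzero Taylor series at every }s,\quad\text{for all }Y\in\R^m\setminus\{0\}.
\end{equation}

\emph{(Admissible lists)} Take $\xi\in V_k$ with $\xi z=g$. Then $\xi s=1$, and $\xi$ annihilates $a$, $\pi$ and $D\pi$. Retain finitely many coordinates of $\mathcal O$, enough to express $\xi$, $z$, $\pi$, $Da$ and $D\pi$, and rectify $\xi$. This gives coordinates $(s,q)\in I\times Q$ in which
\[
c,\qquad Y_0=\frac{\partial c}{\partial\pi}D\pi,\qquad Y_j=\frac{\partial c}{\partial a_j}\quad(1\le j\le d)
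\]
depend on $q$ alone. The map $c:Q\to\R^m$ is a submersion.

Add constant vectors $Y_{d+1},\dots,Y_{N-1}$ so that $Y_1,\dots,Y_{N-1}$ are independent. By \eqref{fin}, the functions $Y_jZ(\cdot,c)$, $j\ge1$, have independent Taylor series, so their Wronskian has a nonzero Taylor series. After shrinking, $(Y_jZ_i)_{1\le i,j\le N-1}$ is therefore invertible on $I\times Q$. The chain rule and (P1) give
\begin{equation}\label{Dc}
Dc=Y_0+\sum_{j=1}^d(Da_j)Y_j,\qquad (Dc)Z_i=Dz_i-z_{i+1}Ds=\phi_i(\bar z)\quad(1\le i\le N).
\end{equation}
So composing $Y_0,\dots,Y_{N-1}$ with any local section of $c:Q\to\R^m$ gives an admissible list.

\emph{(Loss of an input)} Let $c(q)=c(q')$, and take local sections through $q$ and $q'$. By Lemma~\ref{unique}, they define the same operator
\[
L=\sum_{i=1}^N\lambda_i(s,c(q))\,\partial_s^{i-1}
\]
on $I$, which is monic of order $N-1$. By \eqref{mult}, both $\{Y_j(q)Z\}_{j\ge1}$ and $\{Y_j(q')Z\}_{j\ge1}$ are bases of its kernel. By \eqref{adm} and \eqref{mult},
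\[
L\big(Y_0(q)Z\big)=\sum_i\lambda_i\phi_i(\bar z)=L\big(Y_0(q')Z\big).
\]
Together with \eqref{fin}, this shows that the affine space $Y_0+\spn\{Y_1,\dots,Y_{N-1}\}$ is the same at $q$ and at $q'$.

For each $s$, this space has exactly one point $X$ with $XZ_i=\phi_i(\bar z)$ for $i\le N-1$. By \eqref{Dc}, that point is $Dc$. Hence $Dc$ is a smooth function of $(s,c)$. It follows that the $2\nu+2$ functions $D^iz_1,D^iz_n$, $0\le i\le\nu$, are smooth functions of the $m+\nu+1$ quantities $c,s,Ds,\dots,D^\nu s$. For $\nu\ge m$ this contradicts (P2).
\end{proof}

\begin{lemma}\label{two}
Suppose that $P_k\supset H_{j+1}$ and $g_1+\mu\partial_j\in P_k$, where $1\le j\le N+1$ and $\mu$ is smooth. Then $\codim P_k\le\min(j,2)$.
\end{lemma}

\begin{proof}
Counting the given vectors shows that $\codim P_k\le j$. So let $j\ge3$. By \eqref{chain}, it suffices to prove $\codim P_{k-1}\le1$.

Suppose first that $r(j-1)=j$. Then $(\phi_1,\dots,\phi_{j-1})$ is a generic drift, for the restricted pattern, of a system \eqref{ch} with state $(z_1,\dots,z_j,z_n)$. This part of the map $z$ inherits (P1) and (P2), and its spaces are the quotients $P_k/H_{j+1}$ and $P_{k-1}/H_{j+1}$. Lemma~\ref{trans}, applied to this system, gives the bound.

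Otherwise $r(j-1)\ge j+1$, so $j\le N$ and $(j+1)^-\le j-1$. Apply Lemma~\ref{step} with $j+1$ in place of $j$. Case (a) is the required bound. In cases (b) and (c), $P_{k-1}$ contains $H_j$. It also contains $g_1+\mu\partial_j$, hence $E_j$, and so it equals $\R^n$ by Lemma~\ref{start}.
\end{proof}

\begin{theorem}\label{main}
Let $n\ge4$, let the smooth drift of \eqref{ch} have pattern $r$, and let $\delta_r$ be given by \eqref{formula}.
\begin{enumerate}
\item[1)] Around every point of an open dense subset of $\mathcal J$, there is an invertible parametrization with $y=(z_1,z_n)$ and at most $\delta_r$ integrations.
\item[2)] If the drift is generic, every parametrization has at least $\delta_r$ integrations.
\end{enumerate}
Thus, for a generic drift, the defect equals $\delta_r$ on every nonempty open subset of $U$.
\end{theorem}

\begin{remark}
Assertion 2) does not assume invertibility, so it also covers exogenous dynamic feedback. Suppose that a compensator is regular in the sense of condition 2) of Definition~\ref{par}. Suppose also that the closed loop has as many outputs as inputs, with a vector relative degree and zero dynamics of dimension $\delta$. Its normal form is then a parametrization with $\delta$ integrations. For a generic drift, therefore, $\delta\ge\delta_r$, whatever the dimension of the compensator.
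\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(Upper bound)} Take as $\zeta$ the additional coordinates in Lemma~\ref{upper}.

\emph{(Lower bound)} Let $\ell_j$ be the number of terms of $1,r(1),r(r(1)),\dots,N+1$ that are smaller than $j$. Then $\ell_1=0$ and $\ell_{N+1}=\ell$. Since $r(i)<j$ is equivalent to $i<j^-$, we have $\ell_j=\ell_{j^-}+1$ for $j\ge2$. We claim that, for all $k$ and $1\le j\le N+1$,
\begin{equation}\label{claim}
P_k\supset H_j\quad\Longrightarrow\quad \codim P_k\le\ell_j+1 .
\end{equation}

This is clear for $j=1$. For $j\ge2$, each case of Lemma~\ref{step} gives $\codim P_{k-1}\le\ell_{j^-}+1=\ell_j$. In case (a) this is immediate, and in case (b) it is the induction hypothesis. In case (c) it follows from Lemma~\ref{two}, because $\min(j^-,2)\le\ell_{j^-}+1$. Now \eqref{chain} proves \eqref{claim}.

We may assume $\delta<n$. Choose $b$ and $k$ as in Lemma~\ref{start}. If $g_2\in P_k$, then \eqref{claim} with $j=N+1$ gives $\codim P_k\le\ell+1$. Otherwise $P_k$ contains some $g_1+\mu g_2$, and Lemma~\ref{two} gives $\codim P_k\le2\le\ell+1$. In both cases
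\[
\delta+1\ge\dim P_k\ge n-\ell-1,
\]
that is, $\delta\ge\delta_r$.
\end{proof}

Note that $\delta_r=0$ only for the triangular pattern $r(i)=i+1$. In terms of the conditions of Theorem~\ref{spr}, the result reads as follows.

\begin{corollary}\label{cor}
Let $g_1,g_2$ satisfy \eqref{c1} near $x_0$, let $U$ be a box around $x_0$ in chained coordinates, and let $S\subset\{1,\dots,n-3\}$. Consider the smooth drifts $f$ on $U$ that satisfy $(T_k)$ for all $k\notin S$. For each of them, \eqref{cs} has defect at most $|S|$. For a residual set of them, the defect is exactly $|S|$ and no parametrization has fewer than $|S|$ integrations.
\end{corollary}

\begin{proof}
Let $i_1<\dots<i_t$ list $N$ and the numbers $N-k$ with $k\in\{1,\dots,n-3\}\setminus S$. Then $t=N-|S|$. By Remark~\ref{inv}, the retained conditions say that $\phi$ has the pattern $r(i)=1+\min\{i_\nu\mid i_\nu\ge i\}$. The corresponding sequence is $1,i_1+1,\dots,i_t+1$. Hence $\ell=t$ and $\delta_r=|S|$.

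The drift $f$ is given by $\phi$ and by its two components along $\Delta$, which feedback removes. The corollary now follows from Proposition~\ref{baire} and Theorem~\ref{main}.
\end{proof}

The first example attains the bound explicitly. The second shows that genericity cannot be omitted.

\begin{example}
Assign distinct primes $p(i,a,b)$ to the triples with $1\le i\le N$ and $a,b\ge0$. For any pattern $r$, define on $\R^n$
\[
\phi_i=(z_2+\dots+z_{r(i)})^{2i}+\psi_i(z_1,z_n),\qquad
\psi_i=\sum_{a,b\ge0}e^{-\sqrt{p(i,a,b)}}\;\frac{z_n^a\,z_1^b}{a!\,b!}.
\]
The functions \eqref{wr} are monic polynomials in $z_j$ of distinct degrees, so (G1) holds.

Here $\mathcal R=\Q[z]$. By analyticity, a failure of (G2) would give an identity $\sum_\beta z^\beta Q_\beta=0$ on $\R^n$, where the $Q_\beta$ are finitely many nonzero polynomials over $\Q$ in the derivatives of the $\psi_i$. The values of these derivatives at the origin are algebraically independent, by the Lindemann--Weierstrass theorem. So no $Q_\beta$ vanishes at the origin, and the terms of lowest degree in $z$ cannot cancel. Hence the drift is generic, and the defect is $\delta_r$.

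For $r(i)=n-1$ the defect is $n-3$. For $r(i)=\min(i+2,n-1)$ the sequence is $1,3,5,\dots,n-1$, and the defect is $\lfloor(n-2)/2\rfloor$.
\end{example}

\begin{example}
The following is a variant of \cite[Example 2.4]{AP}. Let $n=4$, $\phi_1=z_3$ and $\phi_2=0$, so that $(T_1)$ fails. Put $y_1=v_1z_1-z_2$ and $y_2=z_4$. Then $v_1=\dot y_2$ and
\[
\dot y_1=\dot v_1z_1+v_1^2z_2 .
\]
Where $\dot v_1+v_1^3\ne0$, these equations determine $z_1$ and $z_2$, and then $z_3=\dot z_1-z_2v_1$. The system is therefore flat, although its pattern has $\delta_r=1$.
\end{example}

\section{Conclusion}

For two-input systems with chained control vector fields, the generic defect of every staircase pattern is given by \eqref{formula}. No proper subset of the compatibility conditions of \cite{SPR} guarantees flatness, and each omitted condition generically costs one integration. For generic drifts, the output $(z_1,z_n)$ of the triangular form remains optimal among outputs of all orders.

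Condition (G2) is of infinite order and excludes polynomial drifts. The proof does not decide whether it can be replaced by a condition of finite order, which would extend the formula from a residual set to an open dense one.

\end{document}
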